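# Sharp Asymptotic Near-Convexity Conditions for Low-Rank Projection under White Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Many low-rank learning algorithms compute an unconstrained estimate and then project it to rank $R$. Yu, Cheng and Liu (2015) justify the second step by *near-convexity*: for an $N\times N$ target of rank $R$, projection reduces the error when $N>2R$ and the noise is very small. We study how far these conditions can be relaxed for an $m\times n$ target with i.i.d. noise of variance $\sigma^2$. As the larger dimension grows, projection multiplies the error by at most $1+o(1)$ if either the target's smallest nonzero singular value is at least $\sigma\sqrt{3R}$, or $m+n\ge 6R$. Over all shapes, both constants are optimal. We construct targets that miss both conditions by arbitrarily small margins, on which projection increases the error by a fixed factor with probability tending to one. For square matrices, $N\ge2R$ alone suffices asymptotically, while $N\ge 6R/5$ does not. Our analysis also shows that the second-order formula for the mean squared error is an upper bound at every size and noise level under complex Gaussian noise. For general i.i.d. noise and proportional rank, it is asymptotically exact under a spectral separation condition.

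## 1. Introduction

Low-rank projection is a basic step in multivariate regression, denoising and tensor learning. One example is the online algorithm ALTO (Yu et al., 2015), which solves an unconstrained least-squares problem and then truncates the unfoldings of the solution. The truncation is meant to move the estimate toward the true parameter. Projection onto a convex set containing the parameter never increases the error, but the set of low-rank matrices is not convex.

Yu et al. (2015, Proposition 2) show that this set behaves like a convex set near a well-conditioned target. Their result needs both a dimension larger than twice the rank and singular values at least four times the Frobenius norm of the noise. Other analyses give exact errors for fixed rank (Gavish & Donoho, 2014), expansions for small noise (Vu et al., 2021), or worst-case constants (Luo et al., 2021). They do not locate the point at which near-convexity fails for random noise.

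In this paper, we find sharp conditions for white noise in high dimensions. Up to a factor $1+o(1)$, projection does not increase the error when
$$\max\Big\{\frac{\sigma_R^2}{\sigma^2},\ \frac{m+n}{2}\Big\}\ \ge\ 3R, \tag{1}$$
where $\sigma_R$ is the smallest nonzero singular value of the target. Thus only one of the two hypotheses is needed. The signal condition comes from a finite-sample inequality for complex Gaussian noise. The dimension condition comes from a bound on the signal carried by the discarded singular components.

We complement these guarantees with examples showing that the constant 3 in (1) cannot be lowered, even if both terms are required to meet the lower threshold. In these examples the rank is known and the signal is separated from the noise in the spectrum. Even so, imposing the rank makes the estimate worse.

## 2. Near-Convexity of Low-Rank Projection

### 2.1. Preliminaries

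Matrices are real or complex of size $m\times n$, with $1\le R<m\le n$. We write $\|\cdot\|$ for the Frobenius norm and $\langle\mathbf A,\mathbf B\rangle=\operatorname{Re}\operatorname{tr}\mathbf A^{\mathsf H}\mathbf B$. Set
$$c=m-R,\qquad d=n-R,\qquad \nu=n-m .$$

**Rank-$R$ Projection** The map $p$ keeps the top $R$ terms of the singular value decomposition, with ties broken arbitrarily. We put $\Psi(\mathbf Y)=\|\mathbf Y-p(\mathbf Y)\|^2$.

**White Noise** A matrix $\mathbf E$ is white with variance $\sigma^2$ if the entries of $\mathbf E/\sigma$ are i.i.d. from a fixed law with mean zero and variance one. Asymptotic statements concern arbitrary deterministic sequences of sizes, ranks, targets and variances with $n\to\infty$. Random $o(\cdot)$ terms are meant in probability.

**Noise-to-Signal Ratio** For a target $\mathbf W^*$ of rank $R$ with singular values $\sigma_1\ge\dots\ge\sigma_R>0$, let
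$$\theta=\sigma^2\sum_{i\le R}\sigma_i^{-2}.$$

### 2.2. General Framework

We observe $\mathbf Y=\mathbf W^*+\mathbf E$ and discard $\mathbf T=\mathbf Y-p(\mathbf Y)$. The gain from projection is
$$\Gamma=\|\mathbf E\|^2-\|p(\mathbf Y)-\mathbf W^*\|^2=2\langle\mathbf T,\mathbf E\rangle-\|\mathbf T\|^2. \tag{2}$$
Near-convexity is the inequality $\Gamma\ge0$. For white noise, $\|\mathbf E\|^2=(1+o(1))\sigma^2mn$. In the square case, the hypotheses of Yu et al. (2015) therefore require $N>2R$ and $\sigma_R\ge(4-o(1))\sigma N$, among other conditions.

Since $p(\mathbf Y)$ has rank at most $R$, every real $\epsilon$ satisfies
$$\Psi(\mathbf Y+\epsilon\mathbf E)\le\|\mathbf T\|^2+2\epsilon\langle\mathbf T,\mathbf E\rangle+\epsilon^2\|\mathbf E\|^2. \tag{3}$$
The gain is thus determined by how the discarded energy changes with the noise level. This lets us work with singular values alone.

### 2.3. Theoretical Analysis of the Projection

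We state the results here and prove them in Appendix A. The first holds at every size and noise level.

**Proposition 1** (Second-Order Guarantee). *Let $\mathbf W^*$ have rank $R$, and let $\mathbf E$ have i.i.d. circular complex Gaussian entries of variance $\sigma^2$. Then*
$$\mathbb E\|p(\mathbf Y)-\mathbf W^*\|^2\le\sigma^2\big[R(m+n-R)+3\theta\,cd\big]. \tag{4}$$
*Equivalently, $\mathbb E\,\Gamma\ge(1-3\theta)\sigma^2cd$.*

The right side of (4) consists of the first two terms of the small-noise expansion. The next result shows that in high dimensions there are no further terms, as long as a gap separates the retained and discarded parts of the spectrum.

**Proposition 2** (Exact Error). *Let $\mathbf W^*$ have rank $R$ and let $\mathbf E$ be white. Suppose that $c/n\to\bar c>0$ and $d/n\to\bar d$. Suppose that the numbers $x_i=\sigma_i^2/(\sigma^2n)$ stay in a compact subset of $(0,\infty)$, and that $n^{-1}\sum_i\delta_{x_i}\to\mu'$ weakly. Put*
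$$y(w)=1+\frac{\bar c}{w}+\int\frac{d\mu'(x)}{w-x},\qquad \Phi(w)=w\,y(w)^2+(\bar d-\bar c)\,y(w).$$
*If $y(w_0)>0$ and $\Phi'(w_0)>0$ for some $w_0>0$ to the left of $\operatorname{supp}\mu'$, then*
$$\Gamma=(1-3\theta)\sigma^2cd+o(\sigma^2n^2).$$

The sufficient conditions need neither separation nor bounded singular values.

**Proposition 3** (Near-Convexity Guarantee). *Let $\mathbf W^*$ have rank $R$, let $\mathbf E$ be white, and let $n\to\infty$.*

*(a) We have $\Gamma\ge(1-3\theta)\sigma^2cd-o(\sigma^2mn)$.*

*(b) If $\kappa\ge2$ is fixed and $c+d\ge\kappa^3R/2$, then $\Gamma\ge(1-2/\kappa)\|\mathbf T\|^2-o(\sigma^2mn)$.*

*(c) If $m=n\ge2R$, then $\Gamma\ge\sigma^2c^2/200-o(\sigma^2n^2)$.*

If $\sigma_R^2\ge3R\sigma^2$, then $\theta\le1/3$. For $\kappa=2$, the hypothesis of (b) reads $m+n\ge6R$. Hence (1) implies
$$\|p(\mathbf Y)-\mathbf W^*\|\le(1+o(1))\|\mathbf E\|.$$
Part (c) concerns the square setting of Yu et al. (2015). Under white noise, $N\ge2R$ alone gives $\Gamma>0$ with probability tending to one.

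### 2.4. Discussion

The closest results are those of Vu et al. (2021) and Gavish & Donoho (2014). Vu et al. expand $p$ to second order and use the expansion to approximate the error for small noise. Under Gaussian noise, the mean square of their expansion is the right side of (4). Gavish and Donoho obtain the corresponding limit for fixed rank above the detection threshold; see also Shabalin & Nobel (2013). The expression itself is therefore known. Our contribution is its validity as an upper bound with no smallness assumption, and its exactness at proportional rank, where projection can do harm.

For arbitrary noise, Luo et al. (2021) bound the squared error by five times the energy of the top $R$ singular values of $\mathbf E$. This certifies a gain only when those values carry at most a fifth of the noise energy, which requires $m\ge5R$. In contrast, Proposition 3(b) covers every rank once $n\ge5m$.

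Troiani et al. (2022) and Landau et al. (2023) study optimal shrinkage at proportional rank, with formulas that depend on the limiting spectrum. Our thresholds hold uniformly over spectra. We use the limit theory of Dozier & Silverstein (2007a;b) and Capitaine (2014). The quantity $D$ in Appendix A.1 is familiar from degrees-of-freedom formulas (Mukherjee et al., 2015).

## 3. Examples

### 3.1. Matrices

Call a rank-$R$ target *flat at level $x$* if $\sigma_i^2=xR\sigma^2$ for all $i\le R$. Then $\theta=1/x$.

**Proposition 4** (Lower Bound). *In each case below, under any white noise, $\|p(\mathbf Y)-\mathbf W^*\|^2/\|\mathbf E\|^2$ converges in probability to a constant larger than one as $R\to\infty$.*

*(a) For any given $\epsilon>0$, a suitable sequence of flat targets with both $m+n\ge(6-\epsilon)R$ and $\sigma_R^2\ge(3-\epsilon)R\sigma^2$.*

*(b) Flat targets with $m=n=6R/5$ at any fixed level $x\in(23/8,\,3)$.*

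*Proof.* Take $c=\gamma_1R$ and $d=\gamma_2R$, with rational $0<\gamma_1\le\gamma_2$. Measure $w$ and $\Phi$ in units of $R/n$. The functions in Proposition 2 become
$$y=u+\frac{\gamma_1}{w},\qquad \Phi=u\,(wu+\gamma_1+\gamma_2)+\frac{\gamma_1\gamma_2}{w},\qquad\text{where } u=1-\frac1{x-w}.$$
Whenever some $w_0\in(0,x)$ has $y(w_0)>0$ and $\Phi'(w_0)>0$, the ratio of squared errors tends to
$$1+\frac{\gamma_1\gamma_2}{(1+\gamma_1)(1+\gamma_2)}\Big(\frac3x-1\Big). \tag{5}$$
This exceeds one when $x<3$.

(a) Choose $\gamma_2<4$ close to 4, and $x\in(1+\sqrt{\gamma_2},\,3)$. At $\gamma_1=0$,
$$y(0)=1-\frac1x>0,\qquad \Phi'(0)=\frac{(x-1)^2-\gamma_2}{x^2}>0 .$$
Both inequalities hold at some small $w_0>0$. With $w_0$ fixed, they persist for small $\gamma_1>0$. As $\gamma_2\to4$, we have $x\to3$, while $(m+n)/R\ge2+\gamma_2\to6$.

(b) Take $\gamma_1=\gamma_2=1/5$ and $w_0=x/5$. Then $y(w_0)=1-1/(4x)>0$. Since $\Phi=wy^2$,
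$$\Phi'(w_0)=y(w_0)\Big(1-\frac{\gamma_1}{w_0}-\frac{x+w_0}{(x-w_0)^2}\Big)=y(w_0)\Big(1-\frac{23}{8x}\Big)>0.\qquad\square$$

Part (b) shows that the signal constant is optimal already for square matrices. The dimension constant is optimal over all shapes, and the extremal shapes have $R\approx m\approx n/5$. The excess in (5) is small, at most about $0.12\%$ in (b), but it does not vanish with the dimension.

### 3.2. Tensors

The examples also apply to the Tensor Sequential Mapping (TSM) of Yu et al. (2015), which applies $p$ to the three unfoldings in turn. In each example $n\le5R$. Take $n$ divisible by 5 and fold the target into an $m\times(n/5)\times5$ tensor. For $R\ge5$, all its mode ranks are at most $R$, and the last two truncations do nothing. So TSM increases the squared error by the factor (5) in the limit.

White noise arises in their regression step when each predictor matrix has orthonormal rows and the response errors are i.i.d. Gaussian. On these instances, least squares followed by TSM is less accurate than least squares alone.

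## 4. Conclusion

For white noise in high dimensions, near-convexity follows from either a signal condition or a dimension condition, and the constant in (1) is optimal. Three questions remain. The best dimension threshold for square matrices lies between $6R/5$ and $2R$, and we have not determined it. Our finite-sample bound is proved only for complex Gaussian noise. Finally, our guarantees concern a single projection, and do not cover the later steps of TSM, where the noise is no longer white.

## A. Proofs

By scaling, we take $\sigma=1$ throughout.

### A.1. Proof of Proposition 1

For $\lambda_1>\dots>\lambda_m>0$, let
$$D(\lambda)=\sum_{i\le R<j}\frac{\lambda_j}{\lambda_i-\lambda_j}.$$
The rank of the target enters through the following inequality. Its proof uses Macaulay's standard monomial basis (Eisenbud, 1995, Chapter 15).

**Lemma 1.** *Let $\mathsf S_{\mathbf k}$ be the Schur polynomial of a partition $\mathbf k$ with at most $R$ parts. Then $\sum_{j>R}\lambda_j\partial_j\log\mathsf S_{\mathbf k}(\lambda)\le D(\lambda)$.*

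*Proof.* Let $V$ be the irreducible polynomial $\mathfrak{gl}_m$-module with character $\mathsf S_{\mathbf k}$. Let $V_0$ be the span of the weight vectors whose weights vanish in all coordinates $j>R$. It contains the highest weight vector.

The matrix units $e_{ji}$ with $i\le R<j$ commute with one another. Every other matrix unit preserves $V_0$, because weights have nonnegative coordinates. Fix a weight basis $v_1,v_2,\dots$ of $V_0$. By the Poincaré–Birkhoff–Witt theorem, $V$ is spanned by the vectors
$$\prod_{i\le R<j}e_{ji}^{A_{ij}}\,v_l,\qquad A_{ij}\in\{0,1,2,\dots\}.$$

Order the pairs $(l,A)$ first by $l$, then by graded lexicographic order on $A$. Keep a pair if its vector is outside the span of the earlier vectors. The kept vectors form a weight basis. If $(l,A)$ is not kept, applying $e_{ji}$ to its linear relation shows that the pair with $A_{ij}$ increased by one is not kept either. We have
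$$\mathsf S_{\mathbf k}(\lambda)=\sum_{(l,A)\text{ kept}}\lambda^{\operatorname{wt}(v_l)}\prod_{i\le R<j}(\lambda_j/\lambda_i)^{A_{ij}} .$$

Normalize these terms to a probability distribution. The left side of the lemma is the mean of $\sum A_{ij}$. Given $l$ and the other exponents, $A_{ij}$ is geometric with ratio $\lambda_j/\lambda_i$, conditioned to an initial segment. Its mean is at most $\lambda_j/(\lambda_i-\lambda_j)$. $\square$

**Lemma 2.** *Let $\operatorname{rank}\mathbf W^*\le R$, let $\mathbf E$ be standard complex Gaussian, and put $\bar f(t)=\mathbb E\,\Psi(\mathbf W^*+\sqrt t\,\mathbf E)$. Then*
$$2\bar f(t)-t\bar f'(t)\le cd\,t. \tag{6}$$
*Equivalently, $(cd\,t-\bar f(t))/t^2$ is nonincreasing. If the rank equals $R$, this ratio tends to $\theta cd$ as $t\to0$.*

*Proof.* The function $\Psi$ is locally Lipschitz, with gradient $2\mathbf T$ almost everywhere. Hence
$$\bar f'(1)=\mathbb E\langle\mathbf T,\mathbf E\rangle=\bar f(1)-B,\qquad\text{where } B=\mathbb E\langle\mathbf T,\mathbf W^*\rangle .$$
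The ordered eigenvalues of $\mathbf Y\mathbf Y^{\mathsf H}$ have density proportional to
$$H(\lambda)\prod_j\lambda_j^{\nu}e^{-\lambda_j}\prod_{i<j}(\lambda_i-\lambda_j)^2,\qquad H(\lambda)=\int e^{2\langle\mathbf W^*,\,\mathbf U\operatorname{diag}(\sqrt\lambda)\mathbf V^{\mathsf H}\rangle}\,d\mathbf U\,d\mathbf V,$$
where the singular frames are integrated against Haar measure. Differentiating under the integral gives $B=\mathbb E\sum_{j>R}\lambda_j\partial_j\log H$.

By James (1964, Section 8), $H$ is a series in the products $\mathsf S_{\mathbf k}(\sigma_1^2,\dots,\sigma_m^2)\,\mathsf S_{\mathbf k}(\lambda)$ with positive coefficients. The first factor is nonnegative, and vanishes when $\mathbf k$ has more than $R$ parts. Lemma 1 therefore gives $B\le\mathbb ED$.

Now integrate $\sum_{j>R}\partial_j(\lambda_j\cdot\text{density})$ over the ordered chamber. The boundary terms vanish. Since $c(\nu+1)+c(c-1)=cd$, the result is
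$$0=cd-\bar f(1)-2\,\mathbb ED+B .$$
Thus $2\bar f(1)-\bar f'(1)=\bar f(1)+B\le cd$. Applying this to $\mathbf W^*/\sqrt t$ proves (6).

For the limit, let $\mathcal L$ be one quarter of the Laplacian on $\mathbb C^{m\times n}$. On functions of $\lambda$ it acts as
$$\sum_j\Big[\lambda_j\partial_j^2+\Big(\nu+1+2\sum_{i\ne j}\frac{\lambda_j}{\lambda_j-\lambda_i}\Big)\partial_j\Big].$$
So $\mathcal L\Psi=cd-2D$. When the rank is $R$, both $\Psi$ and $D$ are smooth near $\mathbf W^*$, and
$$D(\mathbf W^*+\mathbf Z)=\theta\,\|\mathbf P_0\mathbf Z\mathbf P_0'\|^2+O(\|\mathbf Z\|^3).$$
Here $\mathbf P_0$ and $\mathbf P_0'$ project onto the left and right null spaces of $\mathbf W^*$. At $\mathbf W^*$ we thus have $\Psi=0$, $\mathcal L\Psi=cd$ and $\mathcal L^2\Psi=-2\theta cd$. Since $\Psi$ grows at most quadratically, Taylor expansion gives $\bar f(t)=cd\,t-\theta cd\,t^2+O(t^3)$. $\square$

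Lemma 2 yields $\bar f(1)\ge(1-\theta)cd$. By (2) and (6),
$$\mathbb E\,\Gamma=2\bar f'(1)-\bar f(1)\ge3\bar f(1)-2cd\ge(1-3\theta)cd .$$
This proves Proposition 1. $\square$

### A.2. The Limiting Spectrum

In A.2–A.4, the letters $m,R,c,d,\nu$ denote the limits of these quantities divided by $n$, with $m,c>0$. Let $\mu=c\,\delta_0+\mu'$, where $\mu'$ has mass $R$ and compact support in $[0,\infty)$. Put $g(w)=\int d\mu(x)/(w-x)$. Spectral measures give weight $1/n$ to each eigenvalue.

We use three published facts. When $\mu$ is concentrated at zero, they are classical properties of the Marchenko–Pastur law.

**(F1)** (Dozier & Silverstein, 2007a.) Suppose the squared singular values of $\mathbf W^*/\sqrt n$ have limiting measure $\mu$. For any white noise, those of $(\mathbf W^*+\sqrt t\,\mathbf E)/\sqrt n$ have a limiting measure $\rho_t$ that does not depend on the noise law. For $z\in\mathbb C^+$, its transform $G(z)=\int d\rho_t(\lambda)/(z-\lambda)$ satisfies
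$$G=\int\frac{d\mu(x)}{\Delta_x},\qquad \Delta_x=z(1-tG)-\frac{x}{1-tG}-t\nu .$$

**(F2)** (Dozier & Silverstein, 2007b.) The measure $\rho_t$ has no atoms, $G$ extends continuously to $\mathbb R\setminus\{0\}$, and the density there is $-\operatorname{Im}G/\pi$.

Define $y=1/(1-tG)$ and $w=z/y^2-t\nu/y$. Then (F1) becomes
$$G=\frac{g(w)}{y},\qquad y=1+t\,g(w),\qquad z=\Phi_t(w):=wy^2+t\nu y. \tag{7}$$
Since $g(w)=G/(1-tG)$ has negative imaginary part, $w\in\mathbb C^+$.

**(F3)** (Capitaine, 2014, Theorem 1.3.) Suppose a real $w_0\notin\operatorname{supp}\mu$ has $1+tg(w_0)>0$ and $\Phi_t'(w_0)>0$. Then $\tau=\Phi_t(w_0)$ lies outside $\operatorname{supp}\rho_t$, and $w(\tau)=w_0$.

We also need the bound of Dozier & Silverstein (2007b),
$$|G(z)|^2\le \frac{m}{t|z|}. \tag{8}$$
To verify it, put $I=\int|\Delta_x|^{-2}d\mu$, $A_1=-\operatorname{Im}G>0$ and $A_2=-\operatorname{Im}(zG)>0$. Term by term, $\operatorname{Im}\Delta_x\ge tA_2$ and $\operatorname{Im}(\Delta_x/z)\ge tA_1$. Hence $A_1\ge tIA_2$ and $A_2\ge t|z|^2IA_1$. So $t|z|I\le1$, and Cauchy–Schwarz gives (8).

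Define
$$N_t(\lambda)=\rho_t([0,\lambda]),\qquad f_\mu(t)=\int_0^\infty(c-N_t(\lambda))_+\,d\lambda=\int_{N_t<c}\lambda\,d\rho_t .$$
At $t=1$ we drop the subscript, and set
$$s(\lambda)=2\lambda-2\lambda\operatorname{Re}G(\lambda)-\nu,\qquad F=\int_{N<c}\lambda\,d\rho,\qquad M=\int_{N<c}s\,d\rho .$$
Let $F_t$ and $M_t$ be these two integrals for the image of $\mu$ under $x\mapsto x/t$.

**Lemma 3.** *The function $f_\mu$ is locally absolutely continuous on $(0,\infty)$. We have $f_\mu(t)=tF_t$, and $f_\mu'(t)=2F_t-M_t$ for almost every $t$.*

*Proof.* The logarithmic potential has the form
$$U(z):=\int\log(z-\lambda)\,d\rho_t=\int\log(w-x)\,d\mu+twg^2+\nu(tg-\log y); \tag{9}$$
compare Hachem et al. (2007). Indeed, by (7) both sides have $z$-derivative $G$, and their difference vanishes at $i\infty$.

The identity $\Phi_t(w(z))=z$ gives $\Phi_t'(w)\ne0$. Also $\rho_t$ is weakly continuous in $t$, so $w$ is smooth in $t$ by the implicit function theorem. Differentiating (9) at fixed $z$ gives the usual Burgers-type equation:
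$$\partial_tU=(wg^2+\nu g-\nu G)-G\,(2wyg+\nu y+t\nu g)=-zG^2-\nu G .$$

Integrate in $t$ and let $z\to\lambda>0$, using (8) for domination. Since $N_t(\lambda)=m-\operatorname{Im}U(\lambda+i0)/\pi$, the function $t\mapsto N_t(\lambda)$ is absolutely continuous, with derivative $-(\nu+2\lambda\operatorname{Re}G)\rho_t(\lambda)$. Fubini's theorem gives
$$f_\mu'(t)=\int_{N_t<c}(\nu+2\lambda\operatorname{Re}G)\,d\rho_t\quad\text{for almost every }t.$$
Rescaling $\lambda$ by $t$ gives both formulas. $\square$

The next lemma connects this model to arbitrary targets.

**Lemma 4.** *Let $\mathbf E$ be white, and let the targets have rank at most the projection rank. Along a subsequence,*
$$\Psi(\mathbf W^*+\sqrt t\,\mathbf E)/n^2\to f(t)\quad\text{for every }t>0.$$
*The function $f$ does not depend on the noise law, and is a pointwise limit of functions $f_\mu$ with $\mu$ finitely supported. Under the hypothesis of (F1), the whole sequence converges and $f=f_\mu$. Moreover,*
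$$\Gamma/n^2\ge2f_+'(1)-f(1)-o(1), \tag{10}$$
*where $f_+'$ is the lower right derivative. If $f$ is differentiable at 1, then $\Gamma/n^2\to2f'(1)-f(1)$.*

*Proof.* By Weyl's inequality, the $j$th discarded singular value is at most the $j$th singular value of $\sqrt t\,\mathbf E$. The Marchenko–Pastur law and the convergence of $\|\mathbf E\|^2/n^2$ then give
$$\Psi(\mathbf W^*+\sqrt t\,\mathbf E)/n^2=\int_0^{\Lambda}(c-\widehat N_t(\lambda))_+\,d\lambda+o(1)$$
for each fixed $\Lambda\ge4t$, where $\widehat N_t$ is the empirical counterpart of $N_t$. Vague convergence of the spectrum therefore suffices for convergence of $\Psi/n^2$. This settles the case (F1).

In general, round the singular values of $\mathbf W^*/\sqrt n$ down to the grid $\{0,1/l,2/l,\dots,l\}$. Pass to a subsequence on which the rounded spectra converge for every integer $l$.

The Hermitian dilation of $\mathbf X$ is $\left(\begin{smallmatrix}0&\mathbf X\\ \mathbf X^{\mathsf H}&0\end{smallmatrix}\right)$. Let $\mathbf A$, $\mathbf A'$ and $\mathbf B$ be the dilations of $\mathbf W^*/\sqrt n$, its rounding, and $\sqrt{t/n}\,\mathbf E$. Write $\mathcal R_{\mathbf A}=(z-\mathbf A)^{-1}$ for $z\in\mathbb C^+$. Then
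$$\mathcal R_{\mathbf A+\mathbf B}-\mathcal R_{\mathbf A'+\mathbf B}=(\mathbf I+\mathcal R_{\mathbf A+\mathbf B}\mathbf B)(\mathcal R_{\mathbf A}-\mathcal R_{\mathbf A'})(\mathbf I+\mathbf B\mathcal R_{\mathbf A'+\mathbf B}).$$
The middle factor has operator norm $O_z(1/l)$. So the trace of the left side, divided by $n$, is $O_z\big((1+\|\mathbf B\|^2/n)/l\big)$. Apply (F1) to each rounding and let $l\to\infty$. The Stieltjes transforms of the unrounded model converge to the limit of those of the rounded models. This gives vague convergence, and hence the claims about $f$.

Finally, $\mathbf Y+\epsilon\mathbf E$ corresponds to $t=(1+\epsilon)^2$. Divide (3) by $\epsilon n^2$, let $n\to\infty$, and then let $\epsilon\downarrow0$. With (2), this gives (10). Taking $\epsilon\uparrow0$ gives the reverse bound when $f$ is differentiable. $\square$

For complex Gaussian noise, expectations also converge, because $\Psi(\mathbf W^*+\sqrt t\,\mathbf E)\le t\|\mathbf E\|^2$. Lemma 2 therefore shows that for every such limit $f$,
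$$\frac{cd\,t-f(t)}{t^2}\ \text{ is nonincreasing.} \tag{11}$$
Applied to $f_\mu$ and combined with Lemma 3, this gives
$$M_t\le cd\quad\text{for almost every }t. \tag{12}$$

### A.3. Proof of Proposition 2

Let $\bar\theta=\int d\mu'/x=\lim\theta$. The hypotheses of (F3) hold at $w_0$ for all $t$ near 1. Put $\tau=\Phi_t(w_0)>0$. By (9), $\operatorname{Im}U(\tau+i0)=\pi R$, so $N_t(\tau)=c$. Integrating along a path in $\mathbb C^+$ from $-1$ to $\tau$ gives
$$f_\mu(t)=\int_0^\tau\lambda\,d\rho_t=-\frac1\pi\operatorname{Im}\int zG\,dz .$$

Let
$$b=z(1-tG)=wy+t\nu=td+w\Big(1+t\int\frac{d\mu'}{w-x}\Big).$$
Both $z$ and $b$ are real at the endpoints. Substituting $zG=(z-b)/t$ and integrating by parts,
$$f_\mu(t)=-\frac1{\pi t}\operatorname{Im}\int\Phi_t(w)\,b'(w)\,dw .$$
The new path runs in $\mathbb C^+$ from $w(-1)<0$ to $w_0$.

On the real segment between these points, the integrand is real and analytic except at zero. There $\Phi_t=yb$ has a simple pole with residue $t^2cd$, and $b'(0)=1-t\bar\theta$. Passing above the pole contributes $-i\pi$ times the residue of the integrand. Hence
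$$f_\mu(t)=cd\,t\,(1-t\bar\theta)\quad\text{for $t$ near }1 .$$
By Lemma 4, $\Gamma/n^2\to cd\,(1-3\bar\theta)$. $\square$

### A.4. A Pointwise Bound on the Discarded Spectrum

**Lemma 5.** *Let $t=1$ and let $\mu$ be finitely supported. Suppose $\lambda>0$ satisfies $\rho(\lambda)>0$ and $N(\lambda)\le c$.*

*(i) If $\kappa\ge2$ and $c+d\ge\kappa^3R/2$, then $s\le(1+1/\kappa)\lambda$.*

*(ii) If $c=d\ge R$, then $\frac72\lambda-2s\ge\min\{\lambda,\,2c/3\}$.*

*Proof.* **Step 1: identities.** Evaluate (7) at $z=\lambda$. The function $g$ is rational with real coefficients, and $g(w)$ is finite and nonreal. So $\operatorname{Im}w>0$.

Put $a=wy$ and $b=a+\nu=\lambda(1-G)$. Then
$$ab=\lambda w,\qquad s=\operatorname{Re}(a+b),\qquad v:=\operatorname{Im}a=\operatorname{Im}b>0 .$$
In particular $sv=\lambda\operatorname{Im}w$, so $s>0$. Define
$$k=a-c=b-d=w+\int\frac{w\,d\mu'}{w-x},$$
$$q=\int\frac{d\mu'}{|x-w|^2},\qquad \eta=\int\frac{x\,d\mu'}{|x-w|^2},\qquad \zeta=1-\eta .$$
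The imaginary and real parts of $k$ give
$$\zeta=\frac{v}{\operatorname{Im}w}=\frac\lambda s,\qquad s=c+d+2\zeta\operatorname{Re}w+2|w|^2q. \tag{13}$$

If $\eta=0$, then $s=\lambda$ and both claims hold. Assume $\eta>0$. Put $\xi=qw$, $\xi_1=\operatorname{Re}\xi$ and $\psi=\sqrt{Rq}$. Since $\eta-\xi=\int(x-w)|x-w|^{-2}d\mu'$, Cauchy–Schwarz gives
$$\psi\ge|\eta-\xi|. \tag{14}$$

**Step 2: the mass constraint.** We show that $N(\lambda)\le c$ implies
$$sq\,\big(1+(\xi_1)_+/\psi\big)\le\zeta^2. \tag{15}$$
Let $\alpha=\arg a$, $\beta=\arg b$, $\omega=\arg w=\alpha+\beta$ and $\chi=\chi(x)=\pi-\arg(w-x)$. All four angles lie in $(0,\pi)$. We have $\arg y=-\beta$ and $wg^2+\nu g=\lambda-a-b+w$. The imaginary part of (9) thus gives
$$\pi(N-c)=\int\chi\,d\mu'-\operatorname{Im}w+2v-c\alpha-d\beta. \tag{16}$$

Set $C=\int\sin\chi\cos\chi\,d\mu'$ and $Q=\int\sin^2\chi\,d\mu'$. The definition of $k$ reads $k=(\cot\omega+i)(\operatorname{Im}w-C-iQ)$. Therefore
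$$\operatorname{Im}w=C+v+Q\cot\omega,\qquad \operatorname{Re}k=v\cot\omega+Q/\sin^2\omega .$$
Also $c=v\cot\alpha-\operatorname{Re}k$ and $d=v\cot\beta-\operatorname{Re}k$. Substitute these four identities in (16). With $h(u)=1-u\cot u$, the result is
$$\pi(N-c)=\int\sin^2\chi\,\big[h'(\chi)+h'(\omega)\big]\,d\mu'-v\,\big[h(\omega)-h(\alpha)-h(\beta)\big]. \tag{17}$$

On $(0,\pi)$, $h(u)=u^2/3+u^4/45+\cdots$ has nonnegative Taylor coefficients. For $l\ge2$, comparing binomial coefficients gives $\omega^l-\alpha^l-\beta^l\le l\alpha\beta\,\omega^{l-2}$. Moreover, $1/\alpha+1/\beta\ge\cot\alpha+\cot\beta=s/v$. Hence
$$h(\omega)-h(\alpha)-h(\beta)\le h'(\omega)\frac{\alpha\beta}{\omega}\le h'(\omega)\frac vs .$$
Next, $h'(\chi)\ge\frac23\sin\chi$. For $\omega<\pi/2$,
$$h'(\omega)=\frac{2}{\sin^2\omega}\int_0^\omega\sin^2u\,du\le\frac{2}{\sin^2\omega}\int_0^\omega\sin^2u\,\frac{\cos u}{\cos\omega}\,du=\frac23\tan\omega .$$
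Thus, for every $\omega\in(0,\pi)$,
$$\frac{h'(\chi)}{h'(\omega)}\ge\sin\chi\,(\cot\omega)_+=\frac{(\operatorname{Re}w)_+}{|x-w|}.$$
Divide (17) by $h'(\omega)(\operatorname{Im}w)^2$ and use $N\le c$. We obtain
$$q+(\operatorname{Re}w)_+\int\frac{d\mu'}{|x-w|^3}\le\frac{\zeta^2}{s}.$$
By Hölder's inequality, the integral is at least $q^{3/2}/\sqrt R$. This proves (15).

**Step 3: part (i).** Put $\gamma=(c+d)/R$, so that $\gamma\ge\kappa^3/2\ge\kappa^2$. By (13),
$$sq=\gamma\psi^2+2\zeta\xi_1+2|\xi|^2 .$$
Since $s=\lambda(1+\eta/\zeta)$, it suffices to rule out $\zeta<\kappa\eta$. Suppose this inequality holds.

If $\xi_1\le0$, then (14) and (15) give
$$\zeta^2\ge\gamma(\eta^2-2\eta\xi_1)+2\zeta\xi_1\ge\gamma\eta^2\ge\kappa^2\eta^2,$$
which is a contradiction.

If $\xi_1>0$, put $L=\psi+\xi_1$. By (14), $L\ge\eta$. By (15), the convex quadratic
$$P(u)=\psi u^2-2L\xi_1u-L(\gamma\psi^2+2\xi_1^2)$$
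satisfies $P(\zeta)\ge0$. But $P(0)<0$, and
$$\begin{aligned}P(\kappa L)/L&=(\kappa^2-\gamma)\psi^2+\kappa(\kappa-2)\psi\xi_1-2(\kappa+1)\xi_1^2\\ &\le-\tfrac12(\kappa-2)(\kappa\psi-\xi_1)^2-\tfrac32(\kappa+2)\xi_1^2<0 .\end{aligned}$$
Since $0<\zeta<\kappa L$, convexity gives $P(\zeta)<0$, again a contradiction.

**Step 4: part (ii).** Here $a=b$ and $a^2=\lambda w$. So $s^2=2\lambda(|w|+\operatorname{Re}w)$, that is, $s=2\zeta(|w|+\operatorname{Re}w)$. Comparing with (13) gives $\zeta|w|=c+|w|^2q$.

Put $K=\zeta/\eta$, $r=|\xi|/\eta$ and $r_1=\xi_1/\eta$. Using $R\le c$ and (14),
$$r(K-r)=\frac{cq}{\eta^2}\ge\frac{\psi^2}{\eta^2}\ge1-2r_1+r^2. \tag{18}$$
Inequality (15) becomes
$$2(r+r_1)\big(1+(r_1)_+\,\eta/\psi\big)\le K. \tag{19}$$

We claim that $K>5/3$. Otherwise (18) gives $2r\ge2r_1\ge1-\frac53r+2r^2$. This forces $r\ge1/3$, $r_1>1/4$ and $2(r+r_1)\ge4/3$. It also follows from (18) that $\psi/\eta\le K/2<1$. The left side of (19) then exceeds $\frac43\cdot\frac54=\frac53$, a contradiction.

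If $K\ge4$, then $s\le5\lambda/4$, and (ii) follows. It remains to treat $5/3<K<4$. By the arithmetic–geometric mean inequality,
$$K(1+r)=(K+1)r+(K-r)\ge2\sqrt{(K+1)\,r(K-r)}.$$
Together with (18), this gives
$$\frac sc=\frac{2K(r+r_1)}{r(K-r)}\ge K\Big(\frac{(1+r)^2}{r(K-r)}-1\Big)\ge4+\frac4K-K .$$
Since $\lambda=sK/(K+1)$,
$$\tfrac72\lambda-2s=s\,\frac{3K-4}{2K+2}\ge c\Big(4+\frac4K-K\Big)\frac{3K-4}{2K+2}\ge\frac{2c}3 .$$
The last inequality is equivalent to $-9K^3+44K^2-16K-48\ge0$. This cubic is concave on $[5/3,4]$, and its endpoint values are $53/9$ and $16$. $\square$

### A.5. Proof of Proposition 3

It suffices to show that every subsequence has a further subsequence on which the claims hold. We may thus assume that $m/n$ and $R/n$ converge, and that $\theta\to\bar\theta\in[0,\infty]$. In the first two cases below, the letters have their finite meanings.

**Case $m=o(n)$.** We first show that the nuclear norm of $\mathbf E\mathbf E^{\mathsf H}-n\mathbf I$ is $o(mn)$. For bounded entries, its expected squared Frobenius norm is $O(m^2n)$, which suffices. In general, truncate and recenter the entries. This changes $\mathbf E$ by an arbitrarily small multiple of $\sqrt{mn}$ in root mean square, so the claim persists.

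Hence $\|\mathbf P\mathbf E\|^2=cn+o(mn)$, uniformly over orthogonal projections $\mathbf P$ of rank $c$. Write $\mathbf T=\mathbf P\mathbf Y$ with such a $\mathbf P$. Optimality gives $\|\mathbf P\mathbf Y\|^2\le\|\mathbf P_0\mathbf E\|^2$. Let $\mathbf V$ contain the $R$ right singular vectors of $\mathbf W^*$. Expanding the left side,
$$\|\mathbf P\mathbf W^*\|^2\le2\|\mathbf P\mathbf W^*\|\,\|\mathbf E\mathbf V\|+o(mn).$$
Since $\mathbb E\|\mathbf E\mathbf V\|^2=mR=o(mn)$, we get $\|\mathbf P\mathbf W^*\|^2=o(mn)$. Both $\|\mathbf T\|^2$ and $\Gamma=\|\mathbf P\mathbf E\|^2-\|\mathbf P\mathbf W^*\|^2$ therefore equal $cd+o(mn)$. This gives (a) and (b), and (c) does not arise.

**Case $\lim m/n>0$ and $c=o(n)$.** Here $\mathbb E\|\mathbf T\|^2\le\mathbb E\|\mathbf P_0\mathbf E\|^2=cn$. So $\|\mathbf T\|^2$, $\Gamma$ and $cd$ are all $o(mn)$. Again (a) and (b) follow, and (c) does not arise.

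**Case $\lim c/n>0$.** Return to the normalized notation, and take $f$ from Lemma 4.

(a) If $\bar\theta=\infty$, the claim follows from $|\Gamma|\le3\|\mathbf E\|^2$. Otherwise, Lemma 2 and the independence of $f$ from the noise law give $f(1)\ge(1-\bar\theta)cd$. By (11), $f_+'(1)\ge2f(1)-cd$. Then (10) yields
$$\Gamma/n^2\ge3f(1)-2cd-o(1)\ge(1-3\bar\theta)cd-o(1).$$

(b) For finitely supported $\mu$, Lemmas 3 and 5(i) give $tf_\mu'\ge(1-1/\kappa)f_\mu$ almost everywhere. Hence $f_\mu(t)\ge t^{1-1/\kappa}f_\mu(1)$ for $t\ge1$. This inequality passes to the pointwise limit $f$. By (10),
$$\Gamma/n^2\ge(1-2/\kappa)f(1)-o(1),$$
and $\|\mathbf T\|^2/n^2\to f(1)$.

(c) Here $m\le2c$, so (8) gives $N(\lambda)\le\frac2\pi\sqrt{2c\lambda}$. For finitely supported $\mu$, Lemma 5(ii) implies
$$\tfrac72F-2M\ge\int_0^{2c/3}\big(c-N(\lambda)\big)\,d\lambda\ge\frac23\Big(1-\frac{8}{3\sqrt3\,\pi}\Big)c^2>0.3399\,c^2 .$$
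The same bound holds for $F_t$ and $M_t$. Combining it with (12), for almost every $t$,
$$3F_t-2M_t=\tfrac67\big(\tfrac72F_t-2M_t\big)-\tfrac27M_t\ge\frac{c^2}{200}.$$
By Lemma 3, this says $2tf_\mu'-f_\mu\ge tc^2/200$. Integrating gives
$$f_\mu(t)\ge\sqrt t\,f_\mu(1)+(t-\sqrt t)\,c^2/200\qquad(t\ge1).$$
This inequality passes to $f$, and (10) gives $\Gamma/n^2\ge c^2/200-o(1)$. $\square$
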